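# Valid and Efficient Conformal Prediction for an Unknown Mixture of Many Distinguishable Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated conformal prediction usually assumes that the test population mixes the clients in known proportions. We study unknown proportions. There are $K$ clients with $r$ labeled points each, $n=Kr$ in total, and they may differ in covariates, labels and conditionals. The test mixture is seen only through $N$ unlabeled covariates. We assume that the mixture weights are $O(1/K)$, and that a fixed feature map has bounded overlap across clients and a confusion matrix with smallest singular value at least $\sigma$. We give a method with finite-sample marginal coverage and mean absolute coverage error
$$O\big(\sigma^{-1}(n^{-1/2}+N^{-1/2})+e^{-c\sigma^2r}\big).$$
With $M=\min\{K,N\}$, order $\sigma^{-2}\log M$ points per client therefore give a rate that does not depend on $K$, even when $N\ll K$. Inverting the empirical confusion matrix can instead leave an error of order $1/r$. For rules that threshold a given score, large $M$ and $M^{-1/4}\le\sigma\le1/4$, we prove that both our rate and this number of points are optimal up to constants. Label shift with $K$ classes is a special case.

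## 1 INTRODUCTION

A model calibrated across hospitals or devices is rarely deployed on a population that mixes them in the calibration proportions. When clients have different joint distributions, a change of proportions moves the covariate marginal, the label marginal and both conditionals at once. Deployment data typically carry neither labels nor a record of the client they resemble.

Conformal prediction (CP) [Vovk et al., 2005] builds prediction sets by thresholding a nonconformity score. Shi et al. [2026] asked how to make it valid and efficient under federated joint shift. They observed that only the test distribution of the score matters, and proposed to align distributions in score space. Their test distribution, however, weights each client by its share of the calibration sample. It thus equals the pooled calibration distribution, and the unweighted pooled quantile already loses at most $1/n$ in coverage [Bhattacharyya and Barber, 2024, Theorem 4.1].

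With unknown proportions, the test score distribution has to be recovered from unlabeled covariates. The standard tool is to invert a confusion matrix. With many clients this looks unpromising: each column of the matrix is estimated from only $r$ points, and most clients may be absent from the unlabeled sample. *How many points per client are needed to calibrate for an unknown mixture at the rate of the whole pooled sample?*

We show that the answer is logarithmic in the number of clients. Individual weights need not be accurate. It suffices that their errors are nearly unbiased and weakly correlated, because they then cancel in score space.

**Contributions.** Under the separation, overlap and bounded-weight conditions of Assumption 1:

- We give a method with finite-sample marginal coverage and the error bound in the abstract (Theorem 1). If $r\ge16/(\alpha\sigma^2)$, an added data check preserves validity even when separation or overlap fails (Corollary 1).
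- We prove lower bounds for all threshold rules (Theorem 2). For large $M$ and $M^{-1/4}\le\sigma\le1/4$, they show that the rate $\sigma^{-1}(n^{-1/2}+N^{-1/2})$ and the local sample size $\sigma^{-2}\log M$ are optimal up to constants.
- In the same range but below that sample size, with one-hot features and $r\le\log K$, we show that the optimal error is $\exp(-\Theta(\sigma\min\{r,\sqrt{r\log M}\}))$ up to constant factors (Theorem 3 and Corollary 2).

## 2 RELATED WORK

**CP with several sources.** Lu et al. [2023] calibrate for a known client mixture, and enlarge the prediction sets when the weights are only known to lie in a given set. Plassier et al. [2023, 2024] treat label shift and covariate shift. Bhattacharyya and Barber [2024] allow many small groups, with test proportions that are known or estimated from observed group memberships. Yang and Jin [2026] cover every source at once, in the spirit of agnostic federated learning [Mohri et al., 2019]. We aim at the nominal level for the mixture actually deployed.

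**CP under joint shift.** Without a link between source and target, unlabeled data do not identify the calibration threshold; see Han et al. [2026]. Links studied recently include a common conditional law [Hore et al., 2026] and an exponential tilt [Choi, 2026]. Ours is that the target is a mixture of the clients.

**Label shift.** If client $k$ is class $k$, our model is label shift. Lipton et al. [2018], Azizzadenesheli et al. [2019], Garg et al. [2020] and Dussap et al. [2023] estimate the weights and bound their error in norm. Podkopaev and Ramdas [2021] insert estimated weights into CP. Si et al. [2024] obtain valid sets from entrywise confidence intervals for the confusion matrix. Those entries are in general known only to accuracy $r^{-1/2}$, and norm or interval bounds do not exploit cancellation across classes. We know of no earlier coverage bound of order $n^{-1/2}+N^{-1/2}$ with logarithmically many points per class.

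**Techniques.** Our iteration combines momentum [Polyak, 1964], an auxiliary residual variable as in gradient temporal-difference learning [Sutton et al., 2009], and iterate averaging [Polyak and Juditsky, 1992]. Kong and Valiant [2018] used unbiased estimates of matrix polynomials to estimate a functional of a matrix that cannot itself be learned. Our lower bound uses moment matching, as in Wu and Yang [2016]. The scale $\min\{r,\sqrt{r\log K}\}$ appears for binomial mixtures in Vinayak et al. [2019].

## 3 PROBLEM SETUP

**Notations.** Client $k\in[K]$ holds $r$ independent draws from a distribution $\mathcal P^k$ on $\mathcal X\times\mathcal Y$, and $n=Kr$. The test distribution is $\mathcal P=\sum_k\lambda_k\mathcal P^k$ for an unknown probability vector $\lambda$. The server sees $N$ independent covariates from $\mathcal P$. All these samples and the test point are independent. We write
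$$M=\min\{K,N\},\qquad L=\log M,\qquad D=\min\{r,\sqrt{rL}\}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The constants $c,C>0$ are universal unless stated otherwise, and $c_\alpha>0$ depends only on the miscoverage level $\alpha\in(0,1)$.

**Conformal prediction.** Fix a score $V(x,y)$. Let $F^k$ be its CDF under $\mathcal P^k$, and let $F=\sum_k\lambda_kF^k$. We assume each $F^k$ is continuous, as random tie-breaking ensures. A *threshold rule* computes $\hat t$ from the data and returns $\widehat{\mathcal C}(x)=\{y:V(x,y)\le\hat t\}$. Its coverage given the data is $F(\hat t)$. We call it valid if $\mathbb EF(\hat t)\ge1-\alpha$, and measure its accuracy by
$$\operatorname{err}(\hat t)=\mathbb E\,|F(\hat t)-(1-\alpha)|.$$
This penalizes both undercoverage and needlessly large sets.

**Features.** Fix a map $\psi:\mathcal X\to\mathbb R^d$ with $\|\psi\|\le1$, and put $Z=\psi(X)$. Let $A$ be the unknown $d\times K$ matrix whose $k$-th column is $\mathbb E_{\mathcal P^k}Z$. The mean test feature is $q=A\lambda$.

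**Assumption 1.** For given constants $\sigma\in(0,1]$, $B\ge1$ and $W\ge1$:

- **(a) Separation:** $\|Aa\|\ge\sigma\|a\|$ for all $a\in\mathbb R^K$.
- **(b) Bounded overlap:** $\Sigma:=\sum_k\mathbb E_{\mathcal P^k}[ZZ^\top]\preceq BI$.
- **(c) Bounded weights:** $\lambda_k\le W/K$ for all $k$.

Features are *one-hot* if $Z$ is always a standard basis vector, for example a classifier's guess of the client. Then $A$ is the confusion matrix, and (b) says that no guess has pooled frequency above $B/K$. A classifier with accuracy at least $0.8$ on each client and a doubly stochastic confusion matrix satisfies (a) and (b) with $\sigma=0.6$ and $B=1$. The assumption places no restriction on the clients' conditional laws of $Y$ given $X$.

## 4 FEDERATED CP FOR AN UNKNOWN MIXTURE

We first exhibit the bias of plug-in weights, then describe the method, and then state upper and lower bounds.

### 4.1 MOTIVATION

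Let $\bar A$ be the empirical version of $A$. The plug-in method solves $\bar Aa=q$, truncates the entries of $a$ to $[0,W/K]$, and takes the $(1-\alpha)$-quantile of $\sum_ka_kF^k$. Here we grant it exact knowledge of $q$ and of every $F^k$.

**Proposition 1** (Bias of Plug-in Weights). *For every even $K$ there is an instance with one-hot features, satisfying Assumption 1 with $\sigma=0.4$, $B=3/2$ and $W=2$, on which the plug-in threshold has $\operatorname{err}(\hat t)\ge c_\alpha/r$ for all $r\ge C$.*

**Remark 1.** Inversion is nonlinear, so noise in each column creates a bias, and these biases add up across clients. To reach error $O(n^{-1/2})$ on this instance, the plug-in method needs $r\gtrsim K$.

### 4.2 METHOD

We solve $Aa=q$ by a linear iteration that uses fresh points at every step. The mean of the iterates then follows the noiseless iteration exactly, and the bias decays geometrically. We never project onto the simplex, because projection would restore a bias. The estimated weights may therefore be negative.

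Let $m=\lfloor r/8\rfloor$. Each client uses $4m$ points for the weights and another $4m$ for calibration. The first group gives independent $d\times K$ matrices $Z_1,Z_1',\dots,Z_{2m},Z_{2m}'$, each holding one feature vector from every client.

**Algorithm 1** (Calibration for an unknown mixture)

**Input:** level $p$, step size $\eta$, constant $\sigma$.

1. Let $\hat q$ be the mean feature of the $N$ unlabeled points. Set $a_0=0\in\mathbb R^K$ and $u_0=0\in\mathbb R^d$.
2. For $j=1,\dots,2m$, set
$$u_j=(1-\eta\sigma)u_{j-1}+\eta(\hat q-Z_ja_{j-1}),\qquad a_j=a_{j-1}+\eta Z_j'^{\top}u_j.$$
3. Set $\hat\lambda=\frac1m\sum_{j=m}^{2m-1}a_j$.
4. Let $\widehat F^k$ be the empirical CDF of client $k$'s calibration scores, and let $\widehat F=\sum_k\hat\lambda_k\widehat F^k$.
5. Sort the $n'=4mK$ calibration scores as $V_{(1)}<\dots<V_{(n')}$, and put $V_{(n'+1)}=\infty$. Choose
$$\hat\imath\in\arg\min_{1\le i\le n'+1}\ \sum_{j<i}\big(\widehat F(V_{(j)})-p\big).$$

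**Output:** $\hat t_p=V_{(\hat\imath)}$. If $p>1$, output $\infty$.

Step 5 is the usual way to invert an isotonic fit. We use it because $\widehat F$ need not be monotone.

### 4.3 THEORETICAL ANALYSIS

**Theorem 1** (Coverage for an Unknown Mixture). *Suppose Assumption 1 holds and $r\ge8$, and take $\eta=\sigma/(56B)$. There are universal constants $C_0,c_0>0$ such that, with*
$$\Delta=C_0\left[\frac{\sqrt B}{\sigma}\left(\frac W{\sqrt n}+\sqrt{\frac WN}\right)+\sqrt W\,e^{-c_0\sigma^2r/B}\right],$$
*we have $\mathbb E|F(\hat t_p)-p|\le\Delta$ for every $p\in(0,1]$. In particular, the choice $p=1-\alpha+\Delta$ gives*
$$\mathbb P\big(Y_{\rm test}\in\widehat{\mathcal C}(X_{\rm test})\big)\ge1-\alpha,\qquad \operatorname{err}(\hat t_p)\le2\Delta .$$

**Remark 2.** The main step is the matrix inequality $\mathbb E(\hat\lambda-\lambda)(\hat\lambda-\lambda)^\top\preceq(\Delta^2/K)I$. It gives root mean squared error at most $\Delta$ for every fixed sum $\sum_k\lambda_kf_k$ with $|f_k|\le1$, even when $\|\hat\lambda-\lambda\|_1$ is large. Steps 1–3 use no labels.

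Conditions (a) and (b) can be checked from the data. Compute $\bar A$ and $\bar\Sigma$, the empirical versions of $A$ and $\Sigma$, from all $r$ points per client. The *checked rule* returns the full label set unless
$$\min_{\|a\|=1}\|\bar Aa\|\ge3\sigma/4\quad\text{and}\quad\|\bar\Sigma\|\le2B.$$
If both checks pass, it applies the valid rule of Theorem 1 with constants $(\sigma/2,4B,W)$.

**Corollary 1** (Validity without Separation). *Let $r\ge16/(\alpha\sigma^2)$. Under Assumption 1(c) alone, the checked rule is valid. If (a) and (b) also hold, its error is at most $2\Delta'+3(K+d)e^{-c\sigma^2r/B}$, where $\Delta'$ is $\Delta$ evaluated at $(\sigma/2,4B,W)$.*

**Theorem 2** (Lower Bounds). *Let $K\ge2$, $\sigma\le1/4$, $B\ge1$ and $W\ge2$. There are a score and a one-hot feature map such that every threshold rule satisfies*
$$\sup\operatorname{err}(\hat t)\ge c_\alpha\min\left\{1,\ \frac1\sigma\left(\frac1{\sqrt n}+\frac1{\sqrt N}\right)\right\},$$
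*where the supremum is over instances satisfying Assumption 1. If also $M\ge C$, $\sigma\ge M^{-1/4}$ and $r\le L/(6400\sigma^2)$, then*
$$\sup\operatorname{err}(\hat t)\ge c_\alpha e^{-10\sigma D}\ge c_\alpha M^{-1/8}.$$
*Both bounds hold already for label shift.*

With few points per client, a larger step size can do better than Theorem 1. The variance of the iterates may then grow exponentially, but averaging across clients absorbs the growth.

**Theorem 3** (Few Points per Client). *Suppose Assumption 1 holds with one-hot features, $\sigma\ge M^{-1/4}$ and $8\le r\le L/\sigma^2$. Let $D_*=\min\{D,\log K\}$ and $\eta=D_*/(16Br)$. Then for every $p\in(0,1]$,*
$$\mathbb E|F(\hat t_p)-p|\le CW\sqrt B\,e^{-c\sigma D_*/B}.$$
*One may take $D_*=D$ if the clients split into groups of size at most $\sqrt K$ such that different groups never produce the same feature value. The groups need not be known.*

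Raising the level by this bound again gives a valid rule. To summarize, let $R$ be the minimax value of $\operatorname{err}$ over threshold rules under Assumption 1, in the worst case over scores and one-hot feature maps.

**Corollary 2** (Minimax Rates). *Fix $\alpha$, $B\ge1$ and $W\ge2$, and let constants depend on them. Let $r\ge8$, $M\ge C$ and $M^{-1/4}\le\sigma\le1/4$.*

1. *If $r\ge CL/\sigma^2$, then $R\asymp\sigma^{-1}(n^{-1/2}+N^{-1/2})$.*
2. *If $r\le L/(6400\sigma^2)$, then $R\gtrsim M^{-1/8}$. If moreover $D\le\log K$, then $e^{-C\sigma D}\lesssim R\lesssim e^{-c\sigma D}$.*
3. *If constants may also depend on $\sigma$, then for all $r\ge8$,*
$$n^{-1/2}+N^{-1/2}+e^{-Cr}\lesssim R\lesssim n^{-1/2}+N^{-1/2}+e^{-cr}.$$

## 5 LIMITATIONS AND FUTURE WORK

The target must be a mixture of the clients with a known weight bound, and the checked rule does not test this. Efficiency requires a feature map that separates the clients and is fixed independently of the data used here. The lower bounds concern thresholds of a given score.

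Below the critical sample size, when $D\gg\log K$ and $\sigma$ is small, our exponents match only under the group condition of Theorem 3. We have not closed this gap in general.

The constants are not optimized, so the level correction is conservative, and we report no experiments. The server sees features and scores, and we make no privacy claim.

## 6 SUMMARY

For distinguishable clients and bounded mixture weights, unlabeled test covariates suffice to calibrate under joint shift at the rate $\sigma^{-1}(n^{-1/2}+N^{-1/2})$. The number of clients enters only through a local sample size of order $\sigma^{-2}\log\min\{K,N\}$. In the range of Corollary 2, no threshold rule improves either quantity by more than a constant factor.

## A ADDITIONAL BACKGROUND DETAILS

**Matrix Bernstein inequality** [Tropp, 2012, Theorem 1.6]. Let $X_i$ be independent, centered $d_1\times d_2$ matrices with $\|X_i\|\le b$. Suppose $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v$. Then
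$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

**Polynomial approximation** [DeVore and Lorentz, 1993]. Let $T_j$ denote the Chebyshev polynomials.

- **(F1)** A polynomial of degree at most $j$ that is bounded by $1$ on $[\sigma^2,1]$ has absolute value at most $\big(\frac{1+\sigma}{1-\sigma}\big)^j$ at $0$.
- **(F2)** If $g=\sum_jg_jT_j$ is a polynomial and $|g(\cos z)|\le G$ whenever $|\operatorname{Im}z|=\tau$, then $|g_j|\le2Ge^{-j\tau}$.
- **(F3)** Let $f$ be continuous on a compact set $\mathcal S\subset\mathbb R$, at uniform distance $\mathcal E>0$ from the polynomials of degree at most $J$. Then some signed measure $\rho$ on $\mathcal S$ with $|\rho|(\mathcal S)=1$ annihilates these polynomials and has $\int f\,d\rho=\mathcal E$.

**A family of score distributions.** For $|w|\le1$, let $F_w(t)=t+wt(1-t)$ on $[0,1]$. This is a continuous CDF, affine in $w$. Since $F_w(t)\le2t$ and $1-F_w(t)\le2(1-t)$,
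$$t(1-t)\ge F_w(t)\,(1-F_w(t))/4.\tag{1}$$
In our examples, $Y$ is the client index and $X=(Z,U)$, where $U$ is uniform on $[0,1]$ and independent of $(Z,Y)$. We assign each client $y$ a number $\omega_y\in\{-1,0,1\}$ and set $V(X,y)=F_{\omega_y}^{-1}(U)$. These are label-shift instances in which client $y$ has score CDF $F_{\omega_y}$, and $U$ carries no information about the unknown parameters.

## B TECHNICAL PROOFS

### B.1 PROOF OF PROPOSITION 1

Take $\lambda$ uniform. An even client $k$ always produces the basis vector $\mathbf e_k$ and has score CDF $F_{-1}$. An odd client $k$ produces $\mathbf e_k$ or $\mathbf e_{k+1}$ with equal probability and has score CDF $F_1$. Thus $F(t)=t$. The matrix $A$ has diagonal blocks $\left(\begin{smallmatrix}1/2&0\\1/2&1\end{smallmatrix}\right)$, so Assumption 1 holds with the stated constants.

For odd $k$, let $(1+\delta_k)/2$ be the empirical frequency of $\mathbf e_k$ at client $k$. The plug-in weights of clients $k$ and $k+1$ are $(1\pm w_k)/K$, where
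$$w_k=\min\{(1+\delta_k)^{-1},2\}-1=-\delta_k+\delta_k^2-\delta_k^3+O(\delta_k^4),$$
with the convention $1/0=\infty$. The variable $\delta_k$ is a mean of $r$ independent signs. Hence $\mathbb Ew_k=1/r+O(r^{-2})$.

Let $\bar w$ be the average of the $w_k$. The plug-in threshold solves $F_{\bar w}(\hat t)=1-\alpha$. By (1),
$$|F(\hat t)-(1-\alpha)|=|\bar w|\,\hat t(1-\hat t)\ge|\bar w|\,\alpha(1-\alpha)/4.$$
Taking expectations proves the claim. □

### B.2 PROOF OF THEOREM 1

For a random vector $y$, define
$$\|y\|_\star^2=\|\mathbb Eyy^\top\|=\sup_{\|v\|=1}\mathbb E\langle v,y\rangle^2 .$$
This is a norm, and $\|Gy\|_\star\le\|G\|\|y\|_\star$ for a fixed matrix $G$. Its square is subadditive over martingale differences.

Put $\beta=1-\eta\sigma$, $\zeta=\hat q-q$ and $y_j=(a_j-\lambda,u_j)$. Define linear maps
$$\Phi(a,u)=\big(a+\eta A^\top(\beta u-\eta Aa),\ \beta u-\eta Aa\big),\qquad Su=(\eta A^\top u,u).$$
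Since $q=A\lambda$, the iteration reads
$$y_j=\Phi y_{j-1}+\eta S\zeta+\eta\xi_j,\qquad \xi_j=-S(Z_j-A)a_{j-1}+\big((Z_j'-A)^\top u_j,\,0\big).\tag{2}$$
Reveal the data in the order $\hat q,Z_1,Z_1',Z_2,\dots$. Then $\zeta$ and the two summands of each $\xi_j$ are martingale differences. In particular $\mathbb Ey_j=\Phi^jy_0$, where $\|y_0\|^2=\|\lambda\|^2\le W/K$.

We use three lemmas, proved in Section B.6. The first two hold for every $0<\eta\le1/(8B)$.

**Lemma 1** (Mean dynamics). *We have $\|S\|^2\le2$, $\|\Phi^j\|^2\le6\beta^j$, and $\eta\sum_{j\ge0}\|\Phi^j\|\le5/\sigma$.*

**Lemma 2** (Noise in every direction). *Let $h_j$ be numbers such that $|\mathbb Ea_{j,k}|\le h_j$ for all $k$, and $|\langle\mathbb Eu_j,z\rangle|\le h_j$ for all feature values $z$. Set*
$$b_j=h_j^2+\|y_j-\mathbb Ey_j\|_\star^2,\qquad \nu=\frac{50BW}{\sigma^2KN},\qquad\kappa=28B\eta^2,\qquad\gamma=\frac\beta{1-\kappa}.$$
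*Then $25\|S\zeta\|_\star^2/\sigma^2\le\nu$, $\ \|\xi_j\|_\star^2\le2B(b_{j-1}+b_j)$, and*
$$b_j\le h_j^2+\nu+2\kappa\sum_{i=0}^j\gamma^{j-i}(h_i^2+\nu).$$

**Lemma 3** (Quantiles from signed weights). *If $\hat\lambda$ is independent of the calibration scores and $K\|\hat\lambda-\lambda\|_\star^2\le\varepsilon^2$, then for $p\in(0,1]$,*
$$\mathbb E|F(\hat t_p)-p|\le9\varepsilon+6\sqrt{W/(Km)}.$$

**Step 1: the iterates.** For $\eta=\sigma/(56B)$ we have $\kappa=\eta\sigma/2=\sigma^2/(112B)$, so $\beta=1-2\kappa$ and $\gamma\le1-\kappa$. By Lemma 1 we may take
$$h_j^2=2W^2/K^2+12\beta^jW/K,$$
and then $\|y_j\|_\star^2\le b_j$. Since $\sum_{i\le j}(1-\kappa)^{j-i}\beta^i\le(1-\kappa)^j/\kappa$, Lemma 2 gives, for all $j\ge m$,
$$b_j\le\bar b:=3\nu+6W^2/K^2+36e^{-\kappa m}W/K.$$

**Step 2: averaging.** Let $\bar y=\frac1m\sum_{j=m}^{2m-1}y_j$. Summing (2) over $j=m+1,\dots,2m$ gives
$$\bar y=\eta(I-\Phi)^{-1}\left[S\zeta+\frac1m\sum_{j=m+1}^{2m}\xi_j-\frac{y_{2m}-y_m}{\eta m}\right].$$
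By Lemmas 1 and 2,
$$\|\bar y\|_\star\le\sqrt\nu+\frac5\sigma\left(\sqrt{\frac{4B\bar b}m}+\frac{2\sqrt{\bar b}}{\eta m}\right)\le\sqrt\nu+\sqrt{\bar b}\left(\frac1{\sqrt{\kappa m}}+\frac5{\kappa m}\right).$$
We use this when $\kappa m\ge1$. Otherwise we use $\|\bar y\|_\star\le\sqrt{\bar b}$, which is the triangle inequality. In both cases,
$$\|\bar y\|_\star^2\le2\nu+72\,\bar b\min\{1,(\kappa m)^{-1}\}.$$
The first block of $\bar y$ is $\hat\lambda-\lambda$, and $m\ge r/16$. Therefore
$$K\|\hat\lambda-\lambda\|_\star^2\le C\left[\frac{BW}{\sigma^2N}+\frac{BW^2}{\sigma^2n}+We^{-\sigma^2r/(1792B)}\right].$$

**Step 3: coverage.** Lemma 3 now gives $\mathbb E|F(\hat t_p)-p|\le\Delta$. For $p=1-\alpha+\Delta\le1$, this implies $\mathbb EF(\hat t_p)\ge1-\alpha$ and $\operatorname{err}(\hat t_p)\le2\Delta$. If $p>1$, the coverage is $1$ and the error is $\alpha<\Delta$. □

### B.3 PROOF OF THEOREM 2

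**Step 1: the instances.** Split the clients into pairs $(i+,i-)$. If $K$ is odd, give the remaining client its own feature value, weight $1/K$ and score CDF $F_0$. This multiplies $\bar w$ below by $(K-1)/K$ and changes only constants, so we take $K$ even.

Pair $i$ has parameters $x_i\in\mathcal S:=[-1,-\sigma]\cup[\sigma,1]$ and $w_i\in[-1,1]$. Client $i\pm$ produces $\mathbf e_{i\pm}$ with probability $(1+x_i)/2$, and $\mathbf e_{i\mp}$ otherwise. It has score CDF $F_{\pm1}$ and weight $(1\pm w_i)/K$.

The $i$-th block of $A$ is doubly stochastic with singular values $1$ and $|x_i|$. So Assumption 1 holds with $B=1$ and $W=2$. Moreover,
$$q_{i\pm}=(1\pm x_iw_i)/K,\qquad F=F_{\bar w},\qquad\bar w=\frac2K\sum_iw_i.$$

**Step 2: reduction to estimating $\bar w$.** We may assume $\hat t\in[0,1]$. Let $e=|F_{\bar w}(\hat t)-(1-\alpha)|$, and let $\hat w$ minimize $|F_w(\hat t)-(1-\alpha)|$ over $|w|\le1$. Then $|\hat w-\bar w|\,\hat t(1-\hat t)\le2e$.

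If $e\le\alpha(1-\alpha)/2$, then (1) gives $\hat t(1-\hat t)\ge\alpha(1-\alpha)/16$. Otherwise we use $|\hat w-\bar w|\le2$. In both cases
$$e\ge\alpha(1-\alpha)\,|\hat w-\bar w|/32 .$$

**Step 3: the first bound.** We use two comparisons, each with equal parameters in all pairs.

First compare $(x,w)=(\sigma,\delta)$ with $(\sigma,-\delta)$. The client data have the same law, and the Kullback–Leibler divergence of the unlabeled sample is at most $CN\sigma^2\delta^2$. Take $\delta=c\min\{1,1/(\sigma\sqrt N)\}$.

Next compare $(\sigma,1)$ with $(\sigma(1+\delta),1/(1+\delta))$, where $\delta\le1$. The unlabeled sample has the same law. Since $x\le1/2$, the divergence of the client data is at most $Cn\sigma^2\delta^2$. Take $\delta=c\min\{1,1/(\sigma\sqrt n)\}$.

In each comparison the values of $\bar w$ differ by at least $\delta/2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Hence $\mathbb E|\hat w-\bar w|\ge c'\delta$ under one of the two instances. This proves the first bound.

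**Step 4: a moment-matching measure.** Let $J=\min\{2r,\lceil5\sqrt{rL}\rceil\}\le5D+1$. Let $P$ be a best uniform approximation of degree at most $J$ to $\sigma/x$ on $\mathcal S$, with error $\mathcal E$. Choose an odd integer $\ell\in[1/\sigma,1/\sigma+2)$, and consider the polynomial
$$\Big(1-\frac{xP(x)}\sigma\Big)\frac{T_\ell(x)}{\ell x}.$$
It has degree at most $J+\ell$ and absolute value $1$ at $0$, and it is bounded by $\mathcal E$ on $\mathcal S$. Apply (F1) to its even part, viewed as a polynomial in $x^2$. Since $\sigma\le1/4$,
$$\mathcal E\ge e^{-2\sigma(J+\ell)}\ge e^{-4}e^{-10\sigma D}\ge e^{-4}M^{-1/8}.\tag{3}$$
The last inequality uses $r\le L/(6400\sigma^2)$. Let $\rho$ be the measure given by (F3).

Let $\pi_l(x)=\binom{2r}l\big(\frac{1+x}2\big)^l\big(\frac{1-x}2\big)^{2r-l}$. We claim that
$$\sum_{l=0}^{2r}\Big|\int\pi_l\,d\rho\Big|\le4M^{-4}.\tag{4}$$
The left side equals $\int g\,d\rho$ for some $g=\sum_l\pm\pi_l$. It vanishes if $J=2r$. Otherwise, note that for $|\operatorname{Im}z|=\tau$,
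$$|g(\cos z)|\le\big(|\cos(z/2)|^2+|\sin(z/2)|^2\big)^{2r}=(\cosh\tau)^{2r}\le e^{r\tau^2}.$$
By (F2) with $\tau=j/(2r)$, we have $|g_j|\le2e^{-j^2/(4r)}$. Only the terms $J<j\le2r$ contribute to $\int g\,d\rho$, and they sum to at most $4rM^{-6}$. Since $r\le L/\sigma^2\le M^2$, (4) follows.

**Step 5: two priors.** Let $s=d\rho/d|\rho|\in\{\pm1\}$. Under hypothesis $H_\pm$, draw the $x_i$ independently from $|\rho|$ and set
$$w_i=\pm\sigma s(x_i)/x_i\in[-1,1].$$
Then $\bar w$ has mean $\pm\mathcal E$ and variance at most $2/K$. By (3) and Chebyshev's inequality, for large $M$ it lies within $\mathcal E/2$ of its mean with probability at least $7/8$.

For pair $i$, let $l_i$ count the features among its $2r$ points that name their own client. This count is sufficient for the client data of the pair, and has law $(\pi_l(x_i))_l$ given $x_i$. Its marginal law is the same under both hypotheses.

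The pairs visited by the unlabeled points are independent of all parameters, so we condition on them. At most $M$ pairs are visited. For each visited pair, reveal $x_iw_i=\pm\sigma s(x_i)$, from which its unlabeled features can be simulated. The total variation distance between the laws of $(l_i,x_iw_i)$ under $H_+$ and $H_-$ is exactly the left side of (4).

Pairs are independent, so the two laws of the whole data are within total variation distance $4M^{-3}\le1/4$. Under one hypothesis, $\hat w$ therefore fails to have the correct sign with probability at least $3/8$. Under that hypothesis, $|\hat w-\bar w|\ge\mathcal E/2$ with probability at least $1/4$. Step 2 and (3) complete the proof. □

### B.4 PROOF OF THEOREM 3

Here $\eta\le1/(16B)$, so Lemmas 1 and 2 apply. We first show that, for $j\le2m$, we may take
$$h_j^2=H:=12\sqrt K\,W^2/K^2 .$$
With one-hot features, any $h_j\ge W/K+\|\Phi^jy_0\|_\infty$ is admissible.

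The columns of $A$ sum to $1$ and its rows sum to at most $B$. Hence $\Phi$ has $\ell_\infty$ operator norm at most $(1+\eta B)(1+\eta)\le e^{2\eta B}$. If $D_*\le\log K$, this gives $\|\Phi^jy_0\|_\infty\le K^{1/32}W/K$ for $j\le r/4$.

Under the group condition, $\Phi$ acts separately on the coordinates of each group. The part of $y_0$ in one group has norm at most $K^{1/4}W/K$. Lemma 1 then gives $\|\Phi^jy_0\|_\infty\le\sqrt6K^{1/4}W/K$. In both cases $H$ is admissible.

Next, $\gamma\le e^{2\kappa}$, and $\kappa r=28D_*^2/(256Br)\le L/4$. For $j<2m$, Lemma 2 gives
$$b_j\le(H+\nu)\big(1+2\kappa(j+1)e^{2\kappa j}\big)\le(H+\nu)e^{\kappa r}\le(H+\nu)M^{1/4}.$$
We also have $\|y_j\|_\star^2\le6\beta^jW/K+b_j$. The triangle inequality and $\sigma\ge M^{-1/4}$ now yield
$$K\|\hat\lambda-\lambda\|_\star^2\le6We^{-\sigma D_*/(256B)}+(12W^2+50BW)M^{-1/4}.$$
Apply Lemma 3. Since $r\le L/\sigma^2$, we have $\sigma D_*\le L$, so $M^{-1/8}\le e^{-\sigma D_*/8}$. This proves the bound. □

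### B.5 PROOFS OF THE COROLLARIES

**Corollary 1.** If the instance satisfies Assumption 1 with constants $(\sigma/2,4B,W)$, the checked set contains a valid set. Otherwise, we show that the checks pass with probability at most $\alpha$. The full label set is then returned with probability at least $1-\alpha$.

Suppose $\|Aa\|<\sigma/2$ for some unit vector $a$. Passing requires $\|(\bar A-A)a\|\ge\sigma/4$. Since $\mathbb E\|(\bar A-A)a\|^2\le1/r$, this has probability at most $16/(\sigma^2r)\le\alpha$.

Suppose instead that $\mu:=v^\top\Sigma v>4B$ for some unit vector $v$. The variable $v^\top\bar\Sigma v$ has mean $\mu$ and variance at most $\mu/r$. It is at most $2B$ with probability at most $4/(\mu r)\le\alpha$.

Now assume (a) and (b). Apply the matrix Bernstein inequality to $\bar A-A$ with $(b,v,t)=(2/r,B/r,\sigma/4)$, and to $\bar\Sigma-\Sigma$ with $(b,v,t)=(1/r,B/r,B)$. The checks fail with probability at most $3(K+d)e^{-c\sigma^2r/B}$. Adding this to the bound of Theorem 1 gives the claim. □

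**Corollary 2.** The upper bounds use $p=1-\alpha$. For part 1, if $\sigma^2r\ge CL$ then
$$e^{-c_0\sigma^2r/B}\lesssim(M\sigma^2r)^{-1/2}\le\sigma^{-1}(n^{-1/2}+N^{-1/2}),$$
so Theorems 1 and 2 match. Part 2 combines Theorems 2 and 3.

In part 3, the upper bound is Theorem 1. If $r\le L/(6400\sigma^2)$, the lower bound follows from Theorem 2 and $D\le r$. For larger $r$ and a large enough $C$, we have $e^{-Cr}\le e^{-r}/M\le n^{-1/2}+N^{-1/2}$, so the first bound of Theorem 2 suffices. □

### B.6 PROOF OF TECHNICAL LEMMAS

#### B.6.1 Proof of Lemma 1

Since $AA^\top\preceq\Sigma$, the $K$ singular values of $A$ lie in $[\sigma,\sqrt B]$. Thus $\|S\|^2\le1+\eta^2B\le2$.

The singular value decomposition splits $\mathbb R^K\oplus\mathbb R^d$ orthogonally into $K$ invariant planes and the space $\{0\}\oplus\ker A^\top$. On the latter, $\Phi$ is multiplication by $\beta$. On the plane of singular value $s$, put $\tau=\eta s$. There $\Phi$ maps $(a,u)$ to
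$$(a',u')=\big((1-\tau^2)a+\tau\beta u,\ \beta u-\tau a\big),$$
and has determinant $\beta$. Define
$$Q(a,u)=\frac{a'u-u'a}\tau=a^2+\beta u^2+\Big(\frac\sigma s-\tau\Big)au .$$
Since $\tau Q(x)=\det[\Phi x,x]$, we have $Q(\Phi x)=\beta Q(x)$. Also $|\sigma/s-\tau|\le1$ and $3/4\le\beta\le1$, so $\|x\|^2/4\le Q(x)\le3\|x\|^2/2$. Hence $\|\Phi^j\|^2\le6\beta^j$. Finally,
$$\sum_j\|\Phi^j\|\le\frac{\sqrt6}{1-\sqrt\beta}\le\frac5{\eta\sigma}.\qquad\square$$

#### B.6.2 Proof of Lemma 2

Let $Z^k$ be a fresh feature from client $k$, and let $v$ denote a unit vector of the appropriate dimension. By Assumption 1(b) and (c),
$$\mathbb E\langle v,\zeta\rangle^2\le\frac1N\sum_k\lambda_k\mathbb E\langle v,Z^k\rangle^2\le\frac{BW}{KN}.$$
Together with $\|S\|^2\le2$, this proves the first claim.

By the definition of $b_j$, we have $\mathbb Ea_{j,k}^2\le b_j$. Conditioning on $Z^k$ and using $\|Z^k\|\le1$ likewise gives $\mathbb E\langle u_j,Z^k\rangle^2\le b_j$.

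The columns of $Z_j-A$ are independent, centered and independent of $a_{j-1}$. The same holds for $Z_j'-A$ and $u_j$. Therefore
$$\mathbb E\langle v,(Z_j-A)a_{j-1}\rangle^2\le\sum_k\mathbb Ea_{j-1,k}^2\ \mathbb E\langle v,Z^k\rangle^2\le Bb_{j-1},$$
$$\mathbb E\langle v,(Z_j'-A)^\top u_j\rangle^2\le\sum_kv_k^2\ \mathbb E\langle u_j,Z^k\rangle^2\le b_j .$$
These give the second claim. Neither bound contains $K$ or $d$.

By (2), $y_j-\mathbb Ey_j=\eta\sum_{i=1}^j\Phi^{j-i}(S\zeta+\xi_i)$. Martingale orthogonality, Lemma 1 and $1/\beta\le4/3$ give
$$b_j\le h_j^2+\nu+12B\eta^2\sum_{i=1}^j\beta^{j-i}(b_{i-1}+b_i)\le h_j^2+\nu+\kappa U_j,$$
where $U_j=\sum_{i=0}^j\beta^{j-i}b_i$ and $U_{-1}=0$. Since $U_j=\beta U_{j-1}+b_j$ and $\kappa\le1/2$, we obtain $U_j\le\gamma U_{j-1}+2(h_j^2+\nu)$. Iterating this inequality and substituting above proves the last claim. □

#### B.6.3 Proof of Lemma 3

Let $\Gamma=\sup_t|\sum_k\lambda_k\widehat F^k(t)-F(t)|$. Symmetrization, followed by Doob's $L^2$ inequality for the random signs in sorted order, gives
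$$\mathbb E\Gamma\le4\sqrt{\|\lambda\|^2/(4m)}\le2\sqrt{W/(Km)}.$$
From now on, condition on the calibration scores. Put $\theta_j=F(V_{(j)})$ and $\theta_0=0$. The empirical CDFs are constant between consecutive scores and $F$ is continuous, so $\theta_{j+1}-\theta_j\le2\Gamma$ for $0\le j\le n'$.

Let $\delta_j=\sum_k(\hat\lambda_k-\lambda_k)\widehat F^k(V_{(j)})$. Then $|\widehat F(V_{(j)})-\theta_j-\delta_j|\le\Gamma$. The hypothesis gives $\mathbb E\delta_j^2\le\varepsilon^2$ and
$$\mathbb E(\delta_j-\delta_i)^2\le\frac{\varepsilon^2}K\sum_k\big|\widehat F^k(V_{(j)})-\widehat F^k(V_{(i)})\big|=\frac{\varepsilon^2|j-i|}{n'}.$$
Fix $i$. Every average of the $\delta_j$ over an interval of indices that starts at $i$ is bounded in absolute value by
$$|\delta_i|+\sum_{j>i}\frac{|\delta_j-\delta_i|}{j-i+1}.$$
This variable has $L^2$ norm at most $\varepsilon+\varepsilon\sum_{l\le n'}(ln')^{-1/2}\le3\varepsilon$. So for $x>0$, the probability that any such average reaches $x$ in absolute value is at most $9\varepsilon^2/x^2$. The same holds for intervals that end at $i$.

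For the upper tail, let $i\le n'$ be the first index with $\theta_i\ge p+\Gamma+x$. If there is none, or if $\hat\imath\le i$, then $\theta_{\hat\imath}\le p+3\Gamma+x$. If $\hat\imath>i$, minimality gives $\sum_{j=i}^{\hat\imath-1}(\widehat F(V_{(j)})-p)\le0$. The average of $\delta_j$ over this interval is then at most $-x$.

For the lower tail, let $i\in\{1,\dots,n'\}$ be the last index with $\theta_i\le p-\Gamma-x$. If there is none, or if $\hat\imath>i$, then $\theta_{\hat\imath}\ge p-\Gamma-x$. If $\hat\imath\le i$, minimality gives $\sum_{j=\hat\imath}^{i}(\widehat F(V_{(j)})-p)\ge0$. The average of $\delta_j$ over this interval is then at least $x$.

Hence $|F(\hat t_p)-p|>3\Gamma+x$ with conditional probability at most $\min\{1,18\varepsilon^2/x^2\}$. Integrating over $x$ and then over the calibration scores gives
$$\mathbb E|F(\hat t_p)-p|\le9\varepsilon+3\,\mathbb E\Gamma\le9\varepsilon+6\sqrt{W/(Km)}.\qquad\square$$
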